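# Catcher-Evader Games: Exponentially Long Equilibrium Paths and a Smoothed Near-Linear Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Conitzer, and Korzhyk compute Nash equilibria of catcher-evader games, a model of Bayesian security games, by gradually increasing the catcher's budget. They ask whether this takes polynomial time. We show that it does not: the equilibrium path can have exponentially many linear pieces. We then study *smoothed* games, in which the evaders' base utilities are independent with densities at most $\phi$, and coverage changes an evader's per-resource utility by at most 1. If there are $M$ evader–site pairs and the sites are scanned in a fixed order, the expected number of iterations is $O((1+\phi)M)$, and the factor $\phi M$ is necessary. Finally, we implement the algorithm so that it finds an exact equilibrium of a smoothed game in $O((1+\phi)M\log^3 M)$ expected arithmetic operations.

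## 1 Introduction

Security games are used to randomize checkpoints and patrols [Kiekintveld et al., 2009]. A defender rarely knows the attacker's payoffs, so Bayesian models have been part of this work from the start [Paruchuri et al., 2008]. Li, Conitzer, and Korzhyk [2016] introduced *catcher-evader* (CE) games, which include Bayesian security games in which the defender's payoffs do not depend on the attacker's type. They proved that computing Stackelberg strategies is strongly NP-hard, and they gave an algorithm for Nash equilibrium, which we call LCK.

LCK starts with no defensive resources and maintains an equilibrium while resources are added. With one attacker type, this approach takes polynomial time [Korzhyk et al., 2011]. With many types, LCK was fast in experiments, but only an exponential upper bound was proved. Its authors asked whether it is polynomial, and Conitzer [2026] reports this as unresolved.

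We answer the question and determine how the algorithm behaves when payoffs are noisy. Items (2)–(4) assume a fixed scanning order and the scaling in the abstract.

1. LCK takes exponentially many iterations in the worst case, even if each attacker type has one resource. So does every method that follows the equilibrium one line segment at a time (Theorem 2).
2. On smoothed games with $m$ sites, LCK takes at most $8\phi M+3m+2$ iterations in expectation, and some such games require $\Omega(\phi M)$ (Theorems 3 and 4). The prior, the resources, and the catcher's payoffs may be arbitrary, even degenerate.
3. An exact equilibrium of a smoothed game can be computed in $O((1+\phi)M\log^3M)$ expected arithmetic operations (Theorem 5). For a fixed noise level, this is nearly linear in the size of the game.
4. An $\varepsilon$-approximate equilibrium of a worst-case game can be computed in $O(\varepsilon^{-1}M\log^3M)$ expected arithmetic operations (Corollary 1).

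The upper bounds grow linearly with $\phi$, so they do not give a worst-case polynomial algorithm for exact equilibrium. The lower bounds concern path-following only.

Smoothed analysis is due to Spielman and Teng [2004], and we use the density model of Beier and Vöcking [2004]. The closest earlier work is by Brunsch et al. [2015], who bound the smoothed number of successive shortest paths in min-cost flow. Like them, we reveal one random coefficient last. Their analysis orders augmentations by path length, whereas general CE games have no common cost function. We use an ordering of the equilibria themselves. The same ordering lets us avoid scanning the edges in each iteration.

Related equilibrium problems have an approximation scheme for rent division [Arunachaleswaran et al., 2019], a polynomial-query algorithm for unit-demand markets [Aziz, 2026], and a polynomial algorithm for $\ell_1$-nonexpansive maps [Chen and Daskalakis, 2026]. Their bounds are far from linear, and we do not use them.

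## 2 Notation

There are $n$ evaders and $m$ sites $\psi_1,\dots,\psi_m$. The catcher chooses a *coverage* $y_\psi\in[0,\ell_{0,\psi}]$ for each site, summing to her *budget* $r_0$. Evader $i$ chooses amounts $x_{i,\psi}\in[0,\ell_{i,\psi}]$ summing to $r_i>0$. The per-resource utilities are

$$\mu_{0,\psi}=b_{0,\psi}+d_{0,\psi}\sum_i x_{i,\psi},\qquad \mu_{i,\psi}=b_{i,\psi}+d_{i,\psi}y_\psi,$$

where $d_{0,\psi}>0>d_{i,\psi}$. A profile is a Nash equilibrium (NE) exactly when each player has a threshold such that it fills all sites with utility above the threshold and avoids all sites below it. We write $\theta$ for the catcher's threshold and $\theta_i$ for evader $i$'s.

We assume that the strategy sets are nonempty, that $\ell_{0,\psi}>0$, and that each site is available to some evader. Let $M$ be the number of evader–site pairs with $\ell_{i,\psi}>0$, and let $\nu=n+m\le 2M$.

In a Bayesian security game, $\ell_{0,\psi}=1$, $b_{0,\psi}=0$, and $r_0$ is an integer. A type with probability $\pi_i$ and $k_i$ resources has $\ell_{i,\psi}=\pi_i$ and $r_i=k_i\pi_i$. Its base utility $b_{i,\psi}$ is its payoff for attacking $\psi$ when $\psi$ is undefended.

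A game is **$\phi$-smoothed** if:

- the evaders' base utilities $b_{i,\psi}$ are independent random variables with densities at most $\phi$;
- all other parameters are fixed, and $|d_{i,\psi}|\ell_{0,\psi}\le1$ for all evaders and sites.

The inequality only sets the scale of utilities. Adding Gaussian noise with standard deviation $s$ to arbitrary base utilities gives $\phi<1/s$. Running times count arithmetic operations and comparisons on real numbers.

## 3 Reducing CE Games to Networks

### 3.1 States

We write equilibria as equilibrium flows, in the style of Galichon et al. [2022]. The nodes are the evaders, the sites, and a *ground* $\omega$. Their *potentials* are $p_i=-\theta_i$, $p_\psi=y_\psi$, and $p_\omega=0$. There are *evader edges* and two kinds of *ground edges*:

| Edge | Capacity | Gain |
|---|---|---|
| $i\to\psi$, if $\ell_{i,\psi}>0$ | $\ell_{i,\psi}$ | $b_{i,\psi}+p_i+d_{i,\psi}p_\psi$ |
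| $\psi\to\omega$ | $\infty$ | $p_\psi-p_\omega-\ell_{0,\psi}$ |
| $\omega\to\psi$ | $\infty$ | $p_\omega-p_\psi$ |

Each edge has a forward and a backward *arc*, with opposite gains and the usual residual capacities. An arc is *full* if its residual capacity is zero. An edge is *active* if its gain is zero. An arc is *usable* if its edge is active and the arc is not full. Reachability always refers to usable arcs.

A **state** $(p,x,\theta)$ consists of potentials, a flow within the capacities, and a threshold, such that:

- evader $i$ has net outflow, or *supply*, $r_i$;
- site $\psi$ has supply $(b_{0,\psi}-\theta)/d_{0,\psi}$;
- every arc with positive gain is full.

The conditions on evader edges are the evaders' threshold conditions. The ground edges force $0\le y_\psi\le\ell_{0,\psi}$. The net flow from $\psi$ to the ground is $(\mu_{0,\psi}-\theta)/d_{0,\psi}$, so these edges also express the catcher's threshold condition. Hence the states are exactly the NE, together with thresholds, for the budgets $\sum_\psi y_\psi$.

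Call a game *generic* if, for all potentials, the gains of the active edges have linearly independent linear parts. Then at most $\nu$ edges are active at once.

**Lemma 1.** *A smoothed game is almost surely generic.*

*Proof.* The two ground edges of a site cannot both be active. Hence any dependency among active edges involves an evader edge, and forces a nontrivial affine equation on the base utilities. This has probability zero for each of the finitely many dependent edge sets. ∎

### 3.2 The LCK Algorithm

LCK starts at $y=0$ with the evaders best-responding. It takes $\theta_i$ to be the least utility of a site that $i$ uses, and $\theta$ to be the largest $\mu_{0,\psi}$ of a site that is not fully covered. Give the arc $i\to\psi$ the *cost* $\ln|d_{i,\psi}|$, and its reverse the opposite cost. In our notation, an iteration is as follows.

1. Minimize cost by changing the flow by a circulation on the active evader edges.
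2. **Raise.** If some site cannot reach the ground, let $\psi^*$ be the first such site, and let $R$ be the set of nodes it reaches. Increase $p_v$ for $v\in R$ at rate $e^{-\mathrm{dist}(v)}$, where $\mathrm{dist}(v)$ is the least cost of a usable path from $\psi^*$ to $v$. Stop when an inactive edge becomes active or the budget is used up.
3. **Lower.** Otherwise, decrease $\theta$ as far as rerouting on active edges permits, stopping early if a new site reaches the threshold.

These steps are Algorithms 2–4 of Li et al. [2016]. We take "first" to refer to the fixed order $\psi_1,\dots,\psi_m$, and we take the search in Step 3 to be exact. When a site becomes fully covered, $\theta$ may drop by definition. We regard this as a lowering that costs no iteration.

We use two facts from Lemmas 2–7 of that paper. First, every step leads from a state to a state. By linear interpolation, the intermediate points are then states too. Second, Step 3 strictly decreases $\theta$ and, with at most $m$ exceptions, the next iteration is a raise. Thus a run with $K$ raises has at most $2K+m$ iterations.

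## 4 Comparability of NE

The equilibria of a CE game need not be unique, even for one budget. We show that those visited by LCK are nevertheless totally ordered, and that this remains true across different values of one base utility.

To *freeze* an evader edge at flow $0$ or at capacity means to delete it and adjust the supplies at its ends accordingly. The resulting network does not depend on that edge's base utility. Lemma 2 and Theorem 1 hold with any evader edges frozen. The former is a flow version of the decomposition lemma of Demange and Gale [1985].

**Lemma 2.** *Let $P=(p,x,\theta)$ and $P'=(p',x',\theta')$ be states with $\theta\ge\theta'$, and let $S=\{v:p_v>p'_v\}$. No usable arc of $P$ enters $S$, and no usable arc of $P'$ leaves $S$. If $\theta>\theta'$, then $S$ contains no site.*

*Proof.* An arc leaving $S$ has strictly larger gain in $P$ than in $P'$. So either it is full in $P$, or its reverse is full in $P'$. In both cases, $P$ sends at least as much along it as $P'$.

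On the other hand, $\omega\notin S$, and the total supply of $S$ is no larger in $P$ than in $P'$. It is strictly smaller if $\theta>\theta'$ and $S$ contains a site. This proves the last claim. It also shows that the flows agree on all edges across the cut.

If an arc leaving $S$ has gain zero in $P'$, it has positive gain in $P$, so it is full in both. The same argument applies to an arc entering $S$ with gain zero in $P$. ∎

Call a state **orderly with index $j$** if:

- **(O1)** each of $\psi_1,\dots,\psi_{j-1}$ reaches the ground;
- **(O2)** every node is reachable from one of $\omega,\psi_1,\dots,\psi_j$.

**Lemma 3.** *Throughout a raise with $\psi^*=\psi_j$, the state is orderly with index $j$.*

*Proof.* Initially, every site is reachable from the ground. This also holds after a lowering: the change of flow sends a positive amount from every site to the ground along active edges, and the reversed paths are usable. Each evader uses an active edge, so it is reachable as well. Hence the first raise at each value of $\theta$ starts in an orderly state.

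Now let $\theta$ be fixed. Step 1 preserves reachability, because a set has no usable outgoing arc exactly when its net outflow on active edges is as large as possible.

In a raise, no usable arc leaves $R$. Usable paths ending outside $R$ therefore avoid $R$ and survive. The nodes of $R$ remain reachable from $\psi^*$ along shortest paths. So (O1) and (O2) persist. The next raise at this value of $\theta$ has index at least $j$, and thus also starts in an orderly state. ∎

**Theorem 1.** *Let $C$ be the closure of the set of potential vectors of orderly states. Any two points of $C$ are comparable coordinatewise. If $|d_{i,\psi}|\ell_{0,\psi}\le1$ for all $\psi$, then $p_i$ varies by at most 1 on $C$.*

*Proof.* Both properties pass to the closure. Take orderly states $P,P'$ with indices $j,j'$, named so that $(-\theta,j,y_{\psi_j})$ is lexicographically at most $(-\theta',j',y'_{\psi_{j'}})$.

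Suppose the set $S$ of Lemma 2 is nonempty. By (O2) for $P$, it contains some $\psi_k$ with $k\le j$. Thus $\theta=\theta'$, and so $j\le j'$. By (O1) for $P'$, we have $k\ge j'$. Hence $k=j=j'$, which contradicts $y_{\psi_j}\le y'_{\psi_j}$. Therefore $p\le p'$.

Next, suppose two orderly states have $p_i>p'_i+1$. Every edge at $i$ has larger gain in $P$, so it carries at least as much flow there. The totals are equal, so these flows agree. By (O2), some edge at $i$ is active in $P$ and has positive flow. Its gain in $P'$ is negative, a contradiction. ∎

## 5 Complexity of Following the Equilibrium

### 5.1 Reducing from Min-Cost Flow

We embed the networks of Zadeh [1973], in the form used by Disser and Skutella [2015], in a security game. The idea of placing a dense core inside such a network is from Brunsch et al. [2015].

Fix $k\ge1$. Let $D_l=2^{l+4}-8$, so that $D_l=2D_{l-1}+8$, and let $\Lambda=2^{k+4}$. Set $d_{i,\psi}=-1$, $\ell_{0,\psi}=\Lambda$, $b_{0,\psi}=0$, and $r_0=(m-1)\Lambda$. Types have unnormalized *masses*. Dividing coverage and evader utilities by $\Lambda$, and masses by their sum, gives a Bayesian security game.

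Each base utility will lie in a specified unit interval. Unless stated otherwise, that interval is $[-\Lambda-2,-\Lambda-1]$, which ensures that the type never uses the site.

A *link* $u\to v$ with capacity $c$ and price in $[w,w+2]$ is a one-resource type of mass $c$. Its base utility lies in $[w+1,w+2]$ at $u$ and in $[0,1]$ at $v$. Its *price* is the difference of the two, and its *flow* is the mass it puts on $v$. It prefers $v$ exactly when $y_u-y_v$ exceeds the price.

We start from one of two *cores*, each with terminal sites $s_0,t_0$ and a capacity $U$.

- **Small core ($U=2$).** There are two links $s_0\to t_0$ of capacity 1, with prices in $[0,2]$ and $[3,5]$.
- **Dense core ($U=q^2$).** There are $q$ left sites and $q$ right sites. Links of capacity $q$ and price in $[0,2]$ go from $s_0$ to each left site, and from each right site to $t_0$. There are also $q$ types of mass 1 with $q$ resources each. Their base utilities lie in $[1,2]$ on the left and in $[0,1]$ on the right.

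The core is *empty* if its links have no flow and its other types are on the left. It is *loaded* if its links are at capacity and its other types are on the right. Equal coverages make the empty core a best response. The loaded small core is a best response when $y_{s_0}-y_{t_0}=5$. The loaded dense core is a best response to coverages $6,4,2,0$ on its four layers.

For $l=1,\dots,k$, add sites $s_l,t_l$ and four links of capacity $2^{l-1}U$:

- *straight* links $s_l\to s_{l-1}$ and $t_{l-1}\to t_l$, with prices in $[0,2]$;
- *cross* links $s_l\to t_{l-1}$ and $s_{l-1}\to t_l$, with prices in $[D_{l-1}+2,D_{l-1}+4]$.

Let $h_\psi$ be the mass on $\psi$ when the core is empty and no link has flow. Add a one-resource type of mass $2^{k+2}U\sum_{\psi\ne s_k}h_\psi$ with base utility in $[0,1]$ at $s_k$, and include it in $h_{s_k}$. Set $d_{0,\psi}=1/h_\psi$ for $\psi\ne t_k$, and $d_{0,t_k}=1/(2^{k+1}U)$. Finally, let $\theta^j=1-jU/h_{s_k}$.

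**Lemma 4.** *Suppose the game is generic, and let $0\le j<2^k$. States with threshold $\theta^j$ exist, and each has total coverage below $r_0$. In each, the core is empty for even $j$ and loaded for odd $j$, up to an error of $1/4$ on every edge.*

*Proof.* We first show by induction that, for $0\le j\le 2^l$, levels $0,\dots,l$ can carry $jU$ units from $s_l$ to $t_l$ as a best response. The coverages will lie between $y_{t_l}$ and $y_{s_l}$, with $0\le y_{s_l}-y_{t_l}\le D_l$. The core will be empty or loaded according to the parity of $j$. The case $l=0$ was given above.

If $j\le2^{l-1}$, send the flow over the straight links and through the inner levels. Choose $y_{s_l},y_{t_l}$ to make the straight links indifferent. The coverage difference along each cross link is at most $D_{l-1}+2$, so zero flow is optimal there.

If $j>2^{l-1}$, fill the straight links and send $(j-2^{l-1})U$ over each cross link. The inner levels then carry $(2^l-j)U$, which preserves parity. Choose $y_{s_l},y_{t_l}$ to make the cross links indifferent. The coverage difference along each straight link is at least 2, so filling it is optimal.

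In both cases the inner coverages lie between the two new ones, whose difference is at most $2D_{l-1}+8$. This completes the induction.

Shift the coverages so that $y_{t_k}=0$. We obtain a state with threshold $\theta^j\ge3/4$ in a modified network, in which each site other than $s_k,t_k$ has supply $-h_\psi$ instead of $-\theta^jh_\psi$. Call its flow $x'$. By the choice of $h_{s_k}$, the supplies of the sites have changed by at most $1/4$ in total.

Since every $d_{i,\psi}=-1$, the states at a given threshold are the optimal primal–dual pairs of a feasible, bounded min-cost flow problem. So they exist. Let $x$ be the flow of one, and decompose $x-x'$ into paths and cycles. On a cycle, all gains are nonnegative in the first state and nonpositive in the second. Their sum does not depend on the potentials, so the cycle is active, contrary to genericity. Thus there are only paths, and $|x_e-x'_e|\le1/4$ for every edge $e$.

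In particular, $\omega\to t_k$ has positive flow, so $y_{t_k}=0$. The link $s_{k-1}\to t_k$ is below capacity, so $y_{s_{k-1}}\le D_{k-1}+4<\Lambda$. Hence the total coverage is below $(m-1)\Lambda$. ∎

**Theorem 2.** *For every $k\ge1$ there is a Bayesian security game with $2k+2$ targets, $4k+3$ single-resource types, and $O(k^2)$-bit numbers, with the following property. Every polygonal path from budget $0$ to $r_0$ that consists of equilibrium strategies of the catcher has at least $2^k-1$ segments. In particular, LCK takes at least $2^k-1$ iterations, however it breaks ties.*

*Proof.* Use the small core. Let the $e$-th base utility be the left end of its interval plus $2^{-e}$. No nonempty signed sum of distinct base utilities is an integer. So no cycle can be active, and the game is generic.

For $0\le j<2^k$, choose a state with threshold $\theta^j$. Let $y^j$ be its coverage and $r^j$ its budget. By Lemma 2, these budgets are nondecreasing. By Lemma 4, every state with threshold $\theta^j$ satisfies

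$$y_{s_0}-y_{t_0}\le2\ \text{ for even } j,\qquad y_{s_0}-y_{t_0}\ge3\ \text{ for odd } j.$$

Every NE with budget $r^j$ satisfies the same inequality. Indeed, if its threshold differs from $\theta^j$, then its coverage is comparable with $y^j$ and has the same sum, so it equals $y^j$.

Thus $y_{s_0}-y_{t_0}$ has $2^k-1$ alternating rises and falls along the path, while it is monotone on each segment. ∎

**Theorem 3.** *For $k\ge1$ and $q\ge\max(k,12)$, there is a $\phi$-smoothed Bayesian security game with multi-resource attackers, $\phi=2^{k+4}$, and $n,m=\Theta(q)$, on which LCK with a fixed scanning order almost surely takes at least $\phi M/1280$ iterations.*

*Proof.* Use the dense core, and draw each base utility uniformly from its interval. After scaling, the densities equal $\Lambda=\phi$. We have $n=4k+1+3q$ and $m=2k+2+2q$, so $\nu\le q^2$ and $M\le40q^2$.

By Lemma 3, the active graph has at most two components during a raise, and hence at least $\nu-1$ edges. By Lemma 1, a raise therefore activates at most one edge.

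LCK starts at $\theta^0=1$. By Lemmas 2 and 4, it reaches $\theta^{2^k-1}$ before using up its budget. Between $\theta^j$ and $\theta^{j+1}$, the flow changes on all $2q^2$ edges from the multi-resource types to the left and right sites. Flow changes only on active edges, and at most $\nu$ are active at the start of this period. So the period has at least $q^2$ raises. The total is at least $(2^k-1)q^2\ge\phi M/1280$. ∎

### 5.2 Counting Iterations

For an evader edge $e=(i,\psi)$, write $b_e=b_{i,\psi}$ and define

$$g_e=|d_{i,\psi}|\,p_\psi-p_i,\qquad \lambda_e=|d_{i,\psi}|\,p_\psi+p_i.$$

The gain of $e$ is $b_e-g_e$. The quantity $\lambda_e$ never decreases during a run.

**Lemma 5.** *In a $\phi$-smoothed game, freeze $e$ and possibly other edges, and condition on the base utilities of the unfrozen edges. Let $C$ be as in Theorem 1. There are an interval $I$ of length at most 2 and a 1-Lipschitz function $G:I\to\mathbb R$, both independent of the frozen base utilities, such that $g_e=G(\lambda_e)$ on $C$. The expected number of solutions of $G(\lambda)=b_e$ is at most $2\phi$.*

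*Proof.* Between two comparable points, $g_e$ changes by no more than $\lambda_e$ does. So $g_e$ is a 1-Lipschitz function of $\lambda_e$ on $C$. By Theorem 1, $\lambda_e$ varies by at most 2. Extend the function to an interval by linear interpolation.

The indicatrix theorem [Banach, 1925] says that $\int\#G^{-1}(\beta)\,d\beta$ equals the total variation of $G$. This is at most 2, and the density of $b_e$ is at most $\phi$. ∎

**Theorem 4.** *On a $\phi$-smoothed CE game, LCK with a fixed scanning order performs in expectation at most $4\phi M+m+1$ raises and $8\phi M+3m+2$ iterations.*

*Proof.* At most $m+1$ raises end by fully covering a site or using up the budget. Every other raise ends by activating an evader edge $e$.

In the interior of such a raise, $e$ is inactive, with flow $0$ or at capacity. Freeze it at that flow. By Lemma 3, the interior states are orderly in the frozen network, since usable paths do not contain $e$. The endpoint therefore lies in that network's set $C$, and gives a solution of $G(\lambda_e)=b_e$.

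During the raise, $g_e$ changes, so $\lambda_e$ strictly increases. Different activations thus give different solutions. Applying Lemma 5 to both frozen flows shows that $e$ is activated at most $4\phi$ times in expectation. Sum over $e$ and use the bound $2K+m$ from Section 3.2. ∎

## 6 Computing Nash Equilibrium

An iteration of LCK solves flow and shortest-path problems and inspects every edge. Theorem 4 alone therefore gives a running time bound that is at least quadratic in $M$. We now remove this overhead.

### 6.1 Algorithm

In a generic game, the initially active edges form a spanning tree $T$: they are the edges $\omega\to\psi$ and one edge per evader. We maintain $T$ as follows. The choice in (c) is the rule of Cunningham [1976].

**Algorithm 1.**

- **(a)** Decrease $\theta$, sending the additional supply to the ground along $T$, until some site has a full arc on its path to the ground. The decrease may be zero. Let $\psi^*$ be the first such site. Remove from $T$ the first full arc on its path, and let $R$ be the resulting component of $\psi^*$.
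- **(b)** Increase the potentials on $R$, keeping $T$ active, until another edge $e$ becomes active. Stop if the budget is used up.
- **(c)** If $e$ joins the two components, add it to $T$ and go to (a). Otherwise, $e$ closes a cycle. Orient the cycle along the arc of $e$ that is not full, and push as much flow around it as possible, perhaps zero. Starting from the cycle node nearest to $\psi^*$, find the first full arc $f$ in this direction. Replace $T$ by $T+e-f$ and go to (b).

**Lemma 6.** *On a generic game, Algorithm 1 performs the same raises as LCK. In the interior of each raise, the active edges are exactly those of $T$.*

*Proof.* We use induction, also showing that the tree arcs of $R$ directed away from $\psi^*$ are usable. When a raise activates $e$, the set $T+e$ has $\nu$ edges, so no other edge is active.

Suppose the active graph is a spanning tree. Step 1 of LCK does nothing, and the flow is determined by $\theta$. So LCK lowers $\theta$ and selects $\psi^*=\psi_j$ as in (a). By (O1), the nodes $\omega,\psi_1,\dots,\psi_{j-1}$ lie outside the component of $\psi^*$. By (O2), each node in that component is reachable either from $\psi^*$ or through the tail of the removed arc. That tail is itself reachable from $\psi^*$. So the component is the set that LCK raises, and its shortest paths are the tree paths.

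Suppose instead that $e$ closes a cycle. When potentials increase at rates $e^{-\mathrm{dist}}$, the gain of an arc increases exactly when its reduced cost is negative. Hence, if the rest of a cycle stays active, the gain of the remaining arc increases exactly when the cycle has negative cost. This applied to the non-full arc of $e$, so Step 1 makes the push in (c). Neither $\psi^*$ nor $R$ changes.

The cycle nodes before $f$ are reachable by going forward around the cycle. Those after $f$ are reachable by going backward. This is clear if the push is positive. If the push is zero, then $f$ comes after $e$, and the backward arcs needed are old tree arcs directed away from $\psi^*$.

Thus the new tree consists of usable paths from $\psi^*$. The only usable arc of $R$ outside this tree is the reverse of $f$. Its reduced cost is positive, because the cycle has negative cost. So the new tree is a shortest-path tree. ∎

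### 6.2 Running Time

We store $T$ in *top trees* [Alstrup et al., 2005]. A top tree is a binary hierarchy of *clusters*, which are subtrees with at most two boundary nodes. Its leaves are the edges, and its height is $O(\log\nu)$. Linking, cutting, or *exposing* one or two nodes as the boundary of the root takes $O(\log\nu)$ time and $O(\log\nu)$ splits and joins of clusters. The meeting point of three nodes can be found within the same bound. A *cluster path* joins the two boundary nodes of a cluster.

We keep one such structure for potentials and another for flows.

**Lemma 7.** *On a $\phi$-smoothed game, all executions of (b) take $O((1+\phi)M\log^2\nu)$ operations in expectation.*

*Proof.* An active edge relates the potentials of its ends by an increasing affine map. Each cluster stores the composite map between its boundary nodes. It also stores the total coverage of its inner sites as an affine function of a boundary potential. In $O(\log\nu)$ operations, we can then express any potential, or the total coverage, as a function of $y_{\psi^*}$.

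*Alarms.* An edge outside $T$ has exactly one arc that is not full. Put an *alarm* at the tail of this arc, at the potential that would make its gain zero if the head did not move. Potentials never decrease, so the edge cannot be activated before its alarm is reached.

Each node keeps its alarms in a heap. Each cluster stores its earliest inner alarm, translated into a boundary potential. Since the maps are increasing, this can be computed from the two children.

In a raise, remove the alarms of $R$ in order. For each, calculate when its edge would be activated in this raise, if ever. Stop once the next alarm comes after the earliest activation found or after the end of the budget. This finds the end of the raise, and every removed alarm is reached by then. Afterwards, give a new alarm to each edge outside $T$ that lacks one. Each alarm costs $O(\log\nu)$ operations.

There are $O(M)$ initial alarms, and one per raise for the edge leaving $T$. Call the others *renewals*. Ground edges have none, since their alarms are exact or never reached. A renewal for an evader edge $e$ is set at the end of a raise that activated another edge $f$. Let $\delta=|g_e-b_e|$ at that point, and let $\eta=1/(\phi M)$.

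*Renewals with $\delta\ge\eta$.* Fix the flow of $e$, and take $I,G$ from Lemma 5. If the alarm is set at $\lambda_e=\lambda$ and later reached, then $[\lambda,\lambda+\delta]\subseteq I$. On this interval, $|G-b_e|\le2\delta$. Successive alarms give intervals with disjoint interiors. The number of these renewals is therefore at most

$$1+2\int_I\frac{d\lambda}{\max(|G(\lambda)-b_e|,\eta)}.$$

For each $\lambda$, the expected integrand is at most

$$\phi+\phi\int_{-1/\phi}^{1/\phi}\frac{du}{\max(|u|,\eta)}=\phi(3+2\ln M).$$

Summing over edges and their two flows gives $O(M+\phi M\log\nu)$.

*Renewals with $\delta<\eta$.* First let $f$ be an evader edge. Freeze both $e$ and $f$, in one of four ways. The raise ends at a point of $C$ that satisfies $g_f=b_f$ and is a limit of points of $C$ with smaller $\lambda_f$. Such a point lies below every point of $C$ with the same $\lambda_f$, so it is determined by $\lambda_f$.

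By Lemma 5, the expected number of these points is at most $2\phi$. They do not depend on $b_e$, so each has $\delta<\eta$ with probability at most $2\eta\phi$. The total over all pairs $e,f$ is at most $16\eta\phi^2M^2=16\phi M$.

Now let $f$ be the edge $\psi\to\omega$, and freeze only $e$. At most one point of $C$ has $y_\psi=\ell_{0,\psi}$ and is a limit of points with smaller $y_\psi$. These cases contribute at most $4\eta\phi mM=4m$. The lemma follows. ∎

For the flows we use kinetic tournaments [Basch et al., 1999], with the amortization known for kinetic heaps of lines [Basch et al., 1997].

**Lemma 8.** *In a run with $K$ raises, all executions of (a) and (c) take $O((\nu+K)\log^3\nu)$ operations.*

*Proof.* Regard $\tau=-\theta$ as time. Store the residual capacity of each tree arc as an affine function of $\tau$, ignoring arcs of infinite capacity.

Each change of $T$ requires pushing an affine amount along $O(1)$ paths. When (a) removes an arc $u\to v$, withdraw its future additional flow from the path from $v$ to the ground. When $R$ is reattached, add that flow to the path from $u$ to the ground. In a cycle step, push the residual function of $f$ around the cycle. A push is recorded at the root after exposing the path, and is passed down when clusters are split.

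*Winners.* For each cluster path and each direction, store its *winner*: the arc with the least current residual capacity, with ties going to the smaller slope. Also store the first inner site of the cluster, and the first inner site behind the winner, that is, on the side of its tail. These data can be computed from the children in constant time. By descending the hierarchy, we can find the first arc of least residual capacity on any path in $O(\log\nu)$ operations.

When two cluster paths are concatenated, their winners are compared. Call the comparison *unstable* if the loser has the smaller slope. It *expires* when the loser catches up. Pushes affect both arcs equally, so they do not change this time. Each cluster stores the earliest expiry in its part of the hierarchy.

*Step (a).* Expose the ground. The maximal cluster paths and the remaining single edges partition $T$ into paths directed toward the ground. For each such path whose winner has negative slope, record the pair consisting of the time at which the winner becomes full and the first site behind it. This pair is available in the smallest cluster with one boundary node that contains the path. Each cluster stores the lexicographically least pair below it.

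Advance time until the least pair is due. Redo comparisons as they expire, including those that expire at that very time, and update their ancestors. Toward the ground, the slope of an arc is $-\sum 1/d_{0,\psi}$, summed over the sites behind it. So a full winner has behind it every site that is behind any full arc of its path. The least pair therefore names $\psi^*$.

*Amortization.* Let $H=O(\log\nu)$ bound the height. Give each unstable comparison the weight $H+1$ minus the height of its cluster. A top-tree operation creates $O(\log\nu)$ clusters, so it adds $O(\log^2\nu)$ weight.

Redoing an expired comparison makes it stable, and replaces its winner by an arc with the same residual capacity and a smaller slope. As this change moves upward, a comparison that the new arc wins or ties does not become unstable. The first one it loses may become unstable, and the change stops there. Hence the total weight falls by at least 1.

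There are $O(\nu+K)$ top-tree operations, including the initial construction. So there are $O((\nu+K)\log^2\nu)$ expiries, each costing $O(\log\nu)$ operations. ∎

**Theorem 5.** *On a $\phi$-smoothed CE game, Algorithm 1 almost surely returns an exact Nash equilibrium. It uses $O((1+\phi)M\log^3(n+m))$ arithmetic operations in expectation, and it does not need to know $\phi$.*

*Proof.* Correctness follows from Lemmas 1 and 6. The initial best responses are found by sorting, and the final profile is read off in $O(M\log\nu)$ operations. Theorem 4 bounds the expected number of raises, and Lemmas 7 and 8 bound the remaining work. The parameter $\eta$ appears only in the analysis. ∎

**Corollary 1.** *Consider any CE game with $|d_{i,\psi}|\ell_{0,\psi}\le1$ for all evaders and sites, and let $0<\varepsilon\le1$. Using uniform random reals and $O(\varepsilon^{-1}M\log^3(n+m))$ expected arithmetic operations, one can find a profile in which the catcher best-responds exactly and no evader $i$ can gain more than $\varepsilon r_i$.*

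*Proof.* Add independent uniform noise from $[0,\varepsilon]$ to the evaders' base utilities, and apply Theorem 5. The catcher's utilities are unchanged. The utility of each strategy of evader $i$ increases by an amount between $0$ and $\varepsilon r_i$. ∎

## 7 Future Research

The dependence on $\phi$ cannot be improved for LCK, but a different algorithm might be nearly linear in $M$ and polylogarithmic in $\phi$. Our tight lower bound uses attackers with several resources, so a better iteration bound may hold when each type has one. It would also be useful to obtain near-linear bit complexity for the approximation algorithm, and to analyze discrete payoff distributions such as those in the experiments of Li et al. [2016], which our model does not cover.

## References

- S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms*, 2005.
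- E. R. Arunachaleswaran, S. Barman, and N. Rathi. Fully polynomial-time approximation schemes for fair rent division. *SODA*, 2019.
- H. Aziz. A deterministic polynomial-query protocol for envy-free cake cutting. arXiv:2611.30002, 2026.
- S. Banach. Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fundamenta Mathematicae*, 1925.
- J. Basch, L. Guibas, and J. Hershberger. Data structures for mobile data. *Journal of Algorithms*, 1999.
- J. Basch, L. Guibas, and G. D. Ramkumar. Sweeping lines and line segments with a heap. *SoCG*, 1997.
- R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 2004.
- T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner. Smoothed analysis of the successive shortest path algorithm. *SIAM Journal on Computing*, 2015.
- F. Chen and C. Daskalakis. Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939, 2026.
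- V. Conitzer. Open problem: Computing Bayes-Nash equilibrium in simple security games. arXiv:2610.08796, 2026.
- W. H. Cunningham. A network simplex method. *Mathematical Programming*, 1976.
- G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 1985.
- Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015.
- A. Galichon, L. Samuelson, and L. Vernet. Monotone comparative statics for equilibrium problems. Preprint, 2022.
- C. Kiekintveld, M. Jain, J. Tsai, J. Pita, F. Ordóñez, and M. Tambe. Computing optimal randomized resource allocations for massive security games. *AAMAS*, 2009.
- D. Korzhyk, V. Conitzer, and R. Parr. Security games with multiple attacker resources. *IJCAI*, 2011.
- Y. Li, V. Conitzer, and D. Korzhyk. Catcher-evader games. *IJCAI*, 2016. Full version: arXiv:1602.01896.
- P. Paruchuri, J. Pearce, J. Marecki, M. Tambe, F. Ordóñez, and S. Kraus. Playing games for security: An efficient exact algorithm for solving Bayesian Stackelberg games. *AAMAS*, 2008.
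- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
- N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 1973.
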